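# The Geometry of Error Accumulation in Recursive State-Action Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive balancing evaluates a policy by re-weighting the data at each stage so as to minimize an integral probability metric (IPM). We ask which IPMs keep its error polynomial in the horizon, assuming that the test functions are stable under the dynamics and that the weights and marginal density ratios are bounded. Write the IPM as the norm of a mean feature in a Banach space $E$, and let $\lambda(E)\in[1,2]$ be the largest norm of a nearest-point projection in $E$. The worst-case ratio of error to sample complexity is at most quadratic in the horizon if $\lambda(E)=1$. Otherwise it is exponential, with base exactly $\lambda(E)$. In dimension at least three, only Hilbert spaces are therefore stable. For features in $\ell_q$, $q\neq2$, we also construct large-sample problems with covariate shift on which every estimator loses an exponential factor. The same happens for kernel IPMs if stability of the test functions holds only up to a factor $1+\epsilon$, uniformly over all time intervals.

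**Key words:** Causal inference, Off-policy evaluation, Balancing weights, Integral probability metrics, Banach space geometry, Minimax lower bounds.

**Contents:** 1 Introduction. 2 Recursive balancing. 3 Stability. 4 Proofs.

## 1 Introduction

### 1.1 Error accumulation in multi-stage balancing

Balancing methods re-weight observational data until they resemble, for a chosen collection of test functions, the data that a target policy would have produced. Common measures of resemblance include the largest imbalance among finitely many covariates (Zubizarreta, 2015), and Wasserstein or kernel distances (Kallus, 2020). Du, Biau, Petit and Porcher (hereafter Du et al.) apply this idea recursively: the weights obtained at one stage define the target of the next. A related recursion with sup-norm constraints is due to Viviano and Bradic (2021).

Theorem 1 of Du et al., stated without proof, asserts that the errors of the successive stages add up for any IPM whose test functions are stable under the dynamics. However, their static bound (Proposition 4) multiplies the error of the target measure by two. In the recursion, that error includes everything inherited from earlier stages. This raises the question studied here: *for which IPMs does this factor compound?*

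The closest analysis is that of Li and Jiang (2026). They bound the error of essentially the same recursion through the observed imbalances, and show that Bellman completeness removes certain population instabilities when moments are matched exactly. Our question concerns the imbalances that remain in a finite sample. Polynomial horizon bounds are known for linear and sieve methods (Duan et al., 2020; Wang et al., 2024). For general classes, they are known at regression rates or with a model for the weights (Uehara et al., 2021).

The lower bounds of Foster et al. (2022) and Jia et al. (2024) keep bounded density ratios but give up completeness. We borrow their device of hiding the states visited by the target policy, while retaining completeness. The principle that an expansive approximation step can destabilize dynamic programming goes back at least to Gordon (1995).

Under stable test functions, bounded weights and bounded marginal ratios, our contributions are as follows:

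- We identify the exact exponential growth rate of recursive balancing in every geometry (Theorems 1 and 2). Three states and two actions suffice for the lower bound.
- We show that no estimator avoids exponential growth in $\ell_q$-sums of a non-Hilbertian space of dimension at least three, when covariate shift is allowed (Theorem 3). This characterizes the Hilbertian case, and shows that its guarantee fails under a slight relaxation of completeness (Corollaries 1 and 2).

### 1.2 Notation and conventions

- $E$ is a real separable Banach space of dimension at least two, with dual $E^*$. It is *Hilbertian* if its norm comes from an inner product.
- For $1\le q<\infty$, $\ell_q(E)$ is the space of sequences in $E$ with norm $(\sum_j\|x_j\|^q)^{1/q}$, and $q'$ is the conjugate exponent. We write $[k]=\{1,\dots,k\}$.
- For a measure $\zeta$ and a kernel $K$, we write $\zeta(f)=\int f\,d\zeta$ and $(\zeta K)(f)=\zeta(Kf)$.
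- For a random vector $W$, set $\mathfrak R_n(W)=\mathbb E\|n^{-1}\sum_i\varepsilon_iW^{(i)}\|$, where the $W^{(i)}$ are independent copies of $W$ and the $\varepsilon_i$ are independent uniform signs.

## 2 Recursive balancing

This section recalls the framework of Du et al., with the test functions written in a form that displays their geometry.

### 2.1 Setting

We observe $n$ independent trajectories of a Markov decision process under a sampling policy $\pi$. The state-action pairs are $X_t^\natural=(X_t,A_t)$, $0\le t\le T$, with laws $\xi_t$, and the rewards are $r_t(X_{t+1})$. We also observe $n$ i.i.d. initial states $\mathring X_0^{(i)}$ from the target population. These are either independent of the trajectories or, without covariate shift, equal to their initial states.

The target policy $\mathring\pi$ is known. Let $K_t$ be the state-action kernel from time $t$ to time $t+1$ under $\mathring\pi$, and let $\mu_t$ be the target state-action law. Then $\mu_{t+1}=\mu_tK_t$, and the quantity to estimate is
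$$\mathcal V=\sum_{t=0}^T\mu_t(r_t^\natural),\qquad r_t^\natural=\mathbb E[r_t(X_{t+1})\mid X_t^\natural=\cdot\,].$$

Given bounded measurable feature maps $\varphi_t$ with values in $E$, put
$$\Gamma_t=\{\theta\circ\varphi_t:\ \theta\in E^*,\ \|\theta\|\le1\},\qquad \mathrm{IPM}_{\Gamma_t}(\zeta,\zeta')=\|\zeta(\varphi_t)-\zeta'(\varphi_t)\|.$$
Hilbertian spaces give kernel IPMs, and $\ell_q$ gives the $\ell_q$-norm of the covariate imbalances. We make three assumptions.

**(H1)** *The target initial law and the target policy are absolutely continuous with respect to their sampling counterparts.*

**(H2)** *The marginal ratios satisfy $\eta_t=d\mu_t/d\xi_t\le B$ for all $t$.*

**(H3)** *The dynamics are well-specified: $r_t^\natural\in\Gamma_t$ for $t\le T$, and $K_t\Gamma_{t+1}\subset\Gamma_t$ for $t<T$.*

A problem satisfying (H1)–(H3) is called *admissible*. Assumption (H3) is Definition 2 of Du et al., a form of Bellman completeness. By the Hahn–Banach theorem, its second part holds whenever
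$$K_t\varphi_{t+1}=L_t\varphi_t \tag{1}$$
for a linear map $L_t$ of norm at most one, defined on a subspace containing the range of $\varphi_t$.

### 2.2 Direct estimator

Let $Y_0^{(i)}$ consist of $\mathring X_0^{(i)}$ and an action drawn from $\mathring\pi_0$. For $t\ge1$, let $Y_t^{(i)}$ consist of $X_t^{(i)}$ and an action drawn from $\mathring\pi_t$. Starting from $w_{-1}^{(i)}=1$, define
$$\hat\mu_t=\frac1n\sum_iw_{t-1}^{(i)}\delta_{Y_t^{(i)}},\qquad \nu_t=\frac1n\sum_iw_t^{(i)}\delta_{X_t^{\natural(i)}},$$
where $w_t\in[0,B]^n$ minimizes $\mathrm{IPM}_{\Gamma_t}(\nu_t,\hat\mu_t)$. Ties are broken measurably, using only the data available at time $t$. The direct estimator is
$$\hat{\mathcal V}_{\rm DE}=\frac1n\sum_{t=0}^T\sum_iw_t^{(i)}r_t(X_{t+1}^{(i)}).$$
We compare its error with the sample complexity
$$\sigma=\max_{0\le t\le T}\max\big\{\mathfrak R_n(\varphi_t(X_t^\natural)),\ \mathfrak R_n(\varphi_t(Y_t)),\ \mathfrak R_n(r_t(X_{t+1}))\big\}.$$

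**Remark 2.1.** By symmetrization, the quantities $\sigma_t^{\rm IPM}$ of Du et al. have expectation at most $4B\sigma$. Those authors allow $N$ sampled target actions per observation. All our lower bounds use deterministic target policies, so they apply to every $N$. □

## 3 Stability

We first measure how much one balancing step can enlarge an error. We then turn to the recursion, and finally to arbitrary estimators. Proofs are given in Section 4.

### 3.1 Static balancing

A balancing step finds a nearest point in a convex subset of $E$, namely the set of attainable mean features. Two classical constants are relevant (see Thele, 1974; Franchetti, 1990).

**Definition 1.** Let
$$\lambda(E)=\sup\Big\{|s|:\ \|u\|=\|v\|=1,\ s\in\arg\min_{r\in\mathbb R}\|v-ru\|\Big\}.$$
Let $\kappa(E)$ be the supremum, over finite-dimensional subspaces $F\subset E$ and hyperplanes $H\subset F$, of the smallest norm of a linear projection from $F$ onto $H$. □

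**Lemma 1.** *(i) If $x'$ is a nearest point to $x$ in a convex set containing $y$, then $\|x'-y\|\le\lambda(E)\|x-y\|$.*

*(ii) If $1<\lambda<\lambda(E)$, there are unit vectors $u,v$ such that every minimizer of $s\mapsto\|v-su\|$ is at least $\lambda$.*

The next proposition collects known facts about these constants.

**Proposition 1.** *We have $1\le\kappa(E)\le\lambda(E)\le2$. Both constants equal one if $E$ is Hilbertian, and both exceed one if $E$ is non-Hilbertian with $\dim E\ge3$. Moreover, $\lambda(\ell_\infty^2)=2$ and $\kappa(\ell_q)=\lambda(\ell_q)=C_q$, where $C_1=2$ and, for $1<q<\infty$,*
$$C_q=\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{q'-1}+(1-a)^{q'-1}\big)^{1/q'}.$$

### 3.2 Dynamical balancing

**Theorem 1.** *For every admissible problem with features in $E$,*
$$\mathbb E|\hat{\mathcal V}_{\rm DE}-\mathcal V|\le12B\sigma\sum_{t=0}^T(T-t+1)\,\lambda(E)^t.$$

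For kernel IPMs, this gives the quadratic horizon dependence announced by Du et al. The next result shows that the base $\lambda(E)$ cannot be lowered.

**Theorem 2.** *Let $1<\lambda<\lambda(E)$. There is $c>0$, depending only on $E$ and $\lambda$, with the following property. Take $B\ge4$, $T\ge1$, $n\ge32\log(100(T+1))$, $h\in[1,\sqrt n]$ and $\underline\pi\in(0,1/2]$, and set*
$$\ell=\big\lceil\log(100nT)/\log(1/\underline\pi)\big\rceil.$$
*There is an admissible problem with three states, two actions and no covariate shift, in which all sampling probabilities are at least $\underline\pi$, $\|\varphi_t\|\le h$, $|r_t|\le1$ and $\sigma\le2/\sqrt n$. For any tie-breaking rule, with probability at least $1/7$,*
$$|\hat{\mathcal V}_{\rm DE}-\mathcal V|\ge c\min\big\{1,\ \lambda^{\lfloor T/\ell\rfloor}h/n\big\}.$$

With $\underline\pi=1/(100nT)$, $h=\sqrt n$ and $n\ge\lambda^{2T}$, the error is at least $c\lambda^T/\sqrt n$. Thus Theorems 1 and 2 have the same exponential rate.

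With $\underline\pi=1/2$ and $h=1$, the sampling policy is uniform and the features are bounded by one. The error is nevertheless of constant order at a horizon of order $\log^2n$. Hence Theorem 1 of Du et al. cannot hold for general IPMs with a constant depending only on the geometry and on bounds for the ratios, weights, features and rewards.

Wasserstein balancing prescribes the features as well as their norm, so it needs a separate example.

**Proposition 2.** *Let $\lambda\in(1,2)$, $B\ge4$ and $T\ge1$. For all large $n$, there is an admissible problem in which each $\Gamma_t$ consists of the 1-Lipschitz functions vanishing at a base point of a finite pseudometric space, $\sigma\le2/\sqrt n$, and $|\hat{\mathcal V}_{\rm DE}-\mathcal V|\ge\lambda^T/(4\sqrt n)$ with probability at least $1/2$.*

### 3.3 Arbitrary estimators

The problems of Theorem 2 are easy to solve by other methods. This changes when the feature space contains many copies of the same geometry.

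**Theorem 3.** *Let $1<\kappa<\kappa(E)$ and $1\le q<\infty$. There are $c>0$ and $T_0$ such that, for every $T\ge T_0$ and all $n\ge n_0(T)$, there is a finite family of admissible problems with the following properties.*

*(i) The problems share their finite state spaces, both policies, and their features, which take values in $\ell_q(E)$. The target initial law is observed through an independent sample.*

*(ii) They satisfy $B=4$, $|r_t|\le1$ and $\sigma\le\bar\sigma=c_T/\sqrt n$, where $c_T>0$ does not depend on $n$.*

*(iii) For every estimator $\hat{\mathcal V}$, some member of the family satisfies*
$$\mathbb P\big(|\hat{\mathcal V}-\mathcal V|\ge c\,\kappa^{T/3}\bar\sigma\big)\ge1/3.$$

*If $q=1$, then $\kappa^{T/3}$ can be replaced by $\kappa^T$.*

Since $\ell_q(\ell_q)=\ell_q$, the best attainable base for $\ell_q$ features lies between $C_q^{1/3}$ and $C_q$. It equals one only for $q=2$. For $q=1$ it equals two, and recursive balancing attains it.

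**Corollary 1.** *Suppose that $\dim E\ge3$ and $B=4$. The following are equivalent:*

1. *$E$ is Hilbertian.*
2. *There is a polynomial $Q$ such that $\mathbb E|\hat{\mathcal V}_{\rm DE}-\mathcal V|\le Q(T)\sigma$ for all $n$ and all admissible problems with features in $E$.*
3. *Some estimator satisfies such a bound for all $n$ and all admissible problems with features in $\ell_2(E)$.*

Even for kernel IPMs, the exact inclusion in (H3) matters.

**Corollary 2.** *For every $\epsilon>0$, there is $\kappa>1$ for which the conclusion of Theorem 3, with factor $\kappa^{T/3}$, holds with Hilbertian features, provided the second part of (H3) is replaced by*
$$K_s\cdots K_{t-1}\Gamma_t\subset(1+\epsilon)\Gamma_s\qquad\text{for all }s<t.$$

**Remark 3.1.** These are worst-case statements over feature maps. In Theorem 3, the features depend on $n$, and the target action is very rare at some states that the target policy never visits. We do not determine the exact minimax base for $q\notin\{1,2\}$. □

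## 4 Proofs

### 4.1 Geometric facts

**Proof of Lemma 1.** For (i), translate so that $y=0$, and assume $x'\ne0$. Put $u=x'/\|x'\|$. The convex coercive function $s\mapsto\|x-su\|$ attains its minimum over $[0,\|x'\|]$ at the right endpoint. It therefore has a global minimizer $s\ge\|x'\|$, and $s\le\lambda(E)\|x\|$.

For (ii), choose unit vectors $u_0,v$ and a minimizer $s_0>\lambda$. Then $w=v-s_0u_0\ne0$. By Hahn–Banach, some unit functional $f$ satisfies $f(u_0)=0$ and $f(w)=\|w\|$. For $u_1=u_0+\beta w$ with $0<\beta<1/s_0$,
$$\|v-su_1\|\ge f(v-su_1)=(1-s\beta)\|w\|,$$
with equality at $s=s_0$. All minimizers are thus at least $s_0$. Take $\beta$ small and $u=u_1/\|u_1\|$. □

**Proof of Proposition 1.** A minimizer satisfies $\|v-su\|\le1$, so $\lambda(E)\le2$. Equality holds in $\ell_\infty^2$, with $v=(1,1)$ and $u=(1,0)$.

If $\|f\|=\|w\|=f(w)=1$, then $x-f(x)w$ is a nearest point to $x$ in $\ker f$. Conversely, the Hahn–Banach argument above expresses any nearest point on a line in this form. Hence
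$$\lambda(E)=\sup_{\|f\|=\|w\|=f(w)=1}\|\mathrm{Id}-f(\cdot)w\|\ \ge\ \kappa(E)\ \ge\ 1.$$
The Hilbertian case follows. If $E$ is non-Hilbertian with $\dim E\ge3$, some three-dimensional subspace violates the parallelogram law. Kakutani (1939) proved that a three-dimensional normed space is Hilbertian if every plane in it is the range of a norm-one projection. Thus $\kappa(E)>1$.

Finally, $C_q$ is the best constant in $\|Z-\mathbb EZ\|_q\le C_q\|Z\|_q$ (Franchetti, 1990; Móri, 2009). For $q>1$, the substitution $x_j\mapsto x_j/w_j$ turns $\mathrm{Id}-f(\cdot)w$ into centering under the probabilities $|w_j|^q$ on the support of $w$. Off this support, the operator is the identity. So $\lambda(\ell_q)\le C_q$, which also holds for $q=1$. Averaging any projection onto the zero-sum hyperplane of $\ell_q^m$ over coordinate permutations gives the centering map. Letting $m\to\infty$ yields $\kappa(\ell_q)\ge C_q$. □

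### 4.2 Proof of Theorem 1

Write $|\zeta|_t=\|\zeta(\varphi_t)\|$ and $\Delta_t=\mathbb E|\nu_t-\mu_t|_t$, with $\Delta_{-1}=0$. We use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991). For independent integrable $W_i$ and fixed $w_i\in[0,B]$, they give
$$\mathbb E\Big\|\sum_iw_i(W_i-\mathbb EW_i)\Big\|\le2B\,\mathbb E\Big\|\sum_i\varepsilon_iW_i\Big\|. \tag{2}$$

Let $\nu_t^*$ use the feasible weights $\eta_t(X_t^{\natural(i)})$. Symmetrization, followed by contraction conditionally on the sample, gives $\mathbb E|\nu_t^*-\mu_t|_t\le2B\sigma$.

Given the past, the $Y_t^{(i)}$ are independent with laws $K_{t-1}(X_{t-1}^{\natural(i)},\cdot)$. Also, (H3) gives $|\zeta K_{t-1}|_t\le|\zeta|_{t-1}$. Hence (2) yields
$$\mathbb E|\hat\mu_t-\mu_t|_t\le\Delta_{t-1}+2B\sigma,$$
and this also holds at $t=0$. By Lemma 1(i), $|\nu_t-\nu_t^*|_t\le\lambda(E)|\hat\mu_t-\nu_t^*|_t$. Therefore
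$$\Delta_t\le\lambda(E)(\Delta_{t-1}+4B\sigma)+2B\sigma,\qquad\text{so}\qquad\Delta_t\le10B\sigma\sum_{s=0}^t\lambda(E)^s.$$
Since $r_t^\natural\in\Gamma_t$, one more application of (2) bounds the expected error of the $t$-th reward term by $\Delta_t+2B\sigma$. Summing over $t$ completes the proof. □

### 4.3 Proofs of Theorem 2 and Proposition 2

Take $u,v$ from Lemma 1(ii). They are linearly independent, so $d=\operatorname{dist}(u,\mathbb Rv)\in(0,1]$. Let $g$ be a unit functional with $g(u)=1$. A minimizer $s\ge\lambda$ satisfies $s-g(v)\le\|su-v\|\le1$, so $\lambda-1\le g(v)\le1$.

**The model.** The states are $\circ,+,*$, and the actions are $0,1$. The target policy always plays $1$. The sampling policy is uniform, except that $\pi_t(1\mid*)=\underline\pi$ for $t\ge1$. The initial state is $*$ with probability $1/n$, and $\circ$ otherwise.

Pairs not listed below have feature zero and lead to $\circ$.

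| Time | Pair | Feature | Next state |
|---|---|---|---|
| $t=0$ | $(\circ,0)$ | $u$ | $*$ |
| $t=0$ | $(*,1)$ | $hv$ | $\circ$ |
| $t\ge1$, $\ell\nmid t$ | $(\circ,0),(+,1)$ | $du$ | $+$ |
| $t\ge1$, $\ell\nmid t$ | $(*,1)$ | $dv$ | $*$ |
| $t\ge1$, $\ell\mid t$ | $(\circ,0),(+,1)$ | $du$ | $*$ |
| $t\ge1$, $\ell\mid t$ | $(*,1)$ | $dv$ | $*$ with probability $g(v)$, otherwise $\circ$ |

At time $T$, the transition is replaced by the terminal reward $g(\varphi_T(X_T^\natural))$. Earlier rewards vanish.

Identity (1) holds with $L_0(su+yv)=sdv$, with $L_t=\mathrm{Id}$ when $\ell\nmid t$, and with $L_t=g(\cdot)v$ otherwise. These maps are contractions. The target process stays at $\circ$ from time $1$ on, so $\mathcal V=0$. Under sampling, $\circ$ has probability at least $1/2$ at every time, so $\eta_t\le4$. Bounding the $u$ and $v$ components separately gives $\sigma\le2/\sqrt n$.

**A favorable event.** Suppose that:

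- exactly one trajectory starts at $*$, and it plays $0$;
- the pair $(*,1)$ is absent at all positive multiples of $\ell$;
- the pair $(\circ,0)$ occurs at least $n/8$ times at each stage.

To violate the second condition, a trajectory must play $1$ at $*$ for $\ell$ consecutive stages. With Hoeffding's inequality for the third, the event has probability at least
$$\frac1{2e}-nT\underline\pi^{\,\ell}-(T+1)e^{-n/32}\ge\frac17.$$
On this event all observed transitions are deterministic, and $\hat\mu_{t+1}(\varphi_{t+1})=L_t\nu_t(\varphi_t)$.

**Growth of the error.** At time $t\ge1$, write the target moment as $d(su+yv)$, with $s,y\ge0$. Write the balanced moment as $d(s'u+y'v)$. The feasible coefficients form a rectangle $[0,S]\times[0,S']$ with $S\ge1/2$. We claim that
$$s'+\lambda y'\ge\min\{s+\lambda y,\ 1/2\}. \tag{3}$$

This is clear if $s'=S$. Otherwise $y'\le y$, because if $y'>y$, a small move towards $(s,y)$ would be feasible and would reduce the distance. By the choice of $u$ and $v$, the function $r\mapsto\|(y-y')v-(r-s)u\|$ is strictly decreasing for $r<s+\lambda(y-y')$. Hence $s'\ge s+\lambda(y-y')$, which proves (3).

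At time $0$, the target moment is $(h/n)v$, so the weight placed on $(\circ,0)$ is at least $\min\{\lambda h/n,1/2\}\ge h/n$. Thus $s+\lambda y\ge\lambda h/n$ at time $1$. When $\ell\nmid t$, the transition preserves the coefficients. When $\ell\mid t$, we have $y'=0$, and the transition sends $(s',0)$ to $(0,s')$. This multiplies $s+\lambda y$ by $\lambda$. At time $T$, we conclude that
$$\hat{\mathcal V}_{\rm DE}=d\big(s'+g(v)y'\big)\ge d\,\frac{\lambda-1}{\lambda}\min\big\{\lambda^{\lfloor T/\ell\rfloor}h/n,\ 1/2\big\}.\qquad\square$$

**Proof of Proposition 2.** Put $b=n^{-1/2}$, with $\lambda^Tb\le1$. The initial state $x$ is uniform on a set of size $100n^2$. The pairs $(x,0)$ and $(x,1)$ are at distance $b$. All other distances, including those to an added base point, equal $2b$. Action $0$ leads to $*$, and action $1$ leads to $\circ$.

For $t\ge1$, place $(*,1)$ at $\lambda^{t-1}b$ on the real line, $(\circ,0)$ at $\lambda^tb$, and the other two pairs at the base point $0$. A pair at position $y$ leads to $*$ with probability $y/(\lambda^tb)$, and otherwise to $\circ$. The only reward is the position at time $T$. Use the policies above, with $\underline\pi=1/(100nT)$.

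The kernels preserve the Lipschitz classes: $K_0\gamma$ has oscillation at most $b$, and for $t\ge1$, $K_t\gamma$ is linear in the position with slope at most one. As before, $\eta_t\le4$, $\sigma\le2/\sqrt n$ and $\mathcal V=0$.

For large $n$, the following hold together with probability at least $1/2$. The initial states are distinct, and at least $n/4$ initial actions equal $0$. At each later stage, $(*,1)$ is absent and $(\circ,0)$ occurs at least $n/8$ times.

The unique optimal initial weights then equal one, since each target atom has a unique nearest observation. Later, if the target mass at $(*,1)$ is $y$ and the weight on $(\circ,0)$ is $s$, the IPM equals $\lambda^{t-1}b\,(|y-s|+(\lambda-1)s)$. Its minimizer on $[0,S]$ is $\min\{y,S\}$. A weight of at least $1/4$ therefore survives until time $T$, where it earns $\lambda^Tb$. □

### 4.4 Proof of Theorem 3

The construction rests on a distribution supported by a hyperplane whose best center lies outside that hyperplane.

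**Lemma 2.** *Let $1<\kappa<\kappa(E)$ and $1\le q<\infty$. There are a finite-dimensional $F\subset E$, a probability $D$ on a finite set $[m]$, vectors $v_1,\dots,v_m,v_*\in F$, and functionals $\theta_1,\dots,\theta_m\in F^*$ such that, writing $u(z,l)=\theta_z(v_l)$ and $\omega_l=u(l,l)$,*
$$\sum_zD(z)u(z,l)=0\quad\text{for all }l,\qquad \omega_l\ge0,\qquad\sum_lD(l)\omega_l=1, \tag{4}$$
$$\kappa\,\|\theta\|_{L_{q'}(D)}\,\|v-v_*\|_{L_q(D)}<1. \tag{5}$$

*Proof.* Choose $H\subset F$ such that every projection onto $H$ has norm greater than $\kappa$, and fix $v_*\in F\setminus H$. For each $y\in H$, consider the projection that sends $v_*$ to $y$. It provides $v\in H$ with $\|v-y\|>\kappa\|v-v_*\|$. The choice $v=0$ works for all large $y$, so by compactness finitely many vectors $v_l$ suffice for all $y$.

The convex functions $y\mapsto\|v_l-y\|^q-\kappa^q\|v_l-v_*\|^q$ thus have a positive, coercive maximum. The minimax theorem gives a probability $D$ with
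$$\min_{y\in H}\|v-y\|_{L_q(D)}>\kappa\|v-v_*\|_{L_q(D)}.$$
Discard labels of probability zero, and translate the $v_l$ and $v_*$ so that the minimum is attained at $0$.

By Hahn–Banach, there is $\theta\in L_{q'}(D;F^*)$ of norm $1/\|v\|_{L_q(D)}$ that annihilates the constants in $H$ and pairs with $v$ to give one. Equality in Hölder's inequality forces $\omega_l\ge0$. □

Below, $C$ denotes constants depending only on these objects, $q$ and $\kappa$. We choose first $T$ large, then $p\in(0,1)$ small, and finally $n$ large.

**Parameters.** Put $U=\max|u(z,l)|\ge1$, $\tau=1/((2m+3)U)$ and $\alpha=\tau p$. For $0\le t\le T$, let
$$x_t=\kappa^{t-2T/3},\qquad d_t=\tfrac\tau2\min\{1,x_t\},\qquad R_t=x_t\max\{1,x_t\},$$
$$\beta_t=\alpha^{t+1}/d_t,\qquad N_t=n\alpha^{t+1},\qquad k_t=\lceil N_t/R_t\rceil.$$
We take $p$ small enough that $\sum_t\beta_t\le1/2$. Set
$$\sigma_0=\sqrt{p\alpha^{T+1}/n},\qquad e_t=x_t\sigma_0,\qquad c_1=\frac1{2\|\theta\|_{L_{q'}(D)}},\qquad a=\frac{c_1x_T}{\sqrt{pN_T}}.$$

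The unknown parameters are a sign $s$ and maps $z_t:[k_t]\to[m]$. We call $j\in[k_t]$ a *cell* and $z_t(j)$ its *key*. Under the prior, $s$ is uniform, the keys have law $D$, and all are independent.

**States and policies.** At time $t$ there are *active* states $(\iota,j,l)\in\{\pm1\}\times[k_t]\times[m]$, two states $(\iota,*)$, and an absorbing state $\circ$.

With probability $\beta_t$, a sampled trajectory receives birth time $t$. It waits until that time in a state recording $t$, and is then placed on a uniformly chosen active state. All other trajectories start at $\circ$. The target initial law spreads mass $\alpha/m$ uniformly over the states $(+,j,z_0(j))$, and puts the rest on $\circ$.

The target policy always plays $1$. The sampling policy plays $1$ with probability $d_t$ at active states, with probability zero for now at $(\iota,*)$, and with probability one elsewhere. Action $0$ leads to $\circ$.

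**Transitions.** Under action $1$, an active state $(\iota,j,l)$ *fires* with probability $p$, and otherwise leads to $\circ$. Write $u=u(z_t(j),l)$. A firing at time $t<T$ draws $j'$ uniformly in $[k_{t+1}]$, and then has the following outcomes.

| Outcome | Probability |
|---|---|
| $(\iota,j',l')$, for each $l'\in[m]$ | $\tau\big(U\mathbf 1_{l\ne z_t(j)}+u\mathbf 1_{l'=z_{t+1}(j')}\big)$ |
| $(-\iota,j',l')$, for each $l'\in[m]$ | $\tau U\mathbf 1_{l\ne z_t(j)}$ |
| $(\iota\operatorname{sign}(\omega_l-u),*)$ | $\tau\lvert\omega_l-u\rvert$ |
| $\circ$ | the remainder |

These are valid probabilities, by the definition of $\tau$ and because $\omega_l\ge0$. A firing at time $T$ gives a reward in $\{\pm1\}$ with mean $\iota sau$, which is possible for large $n$. Unspecified rewards are zero.

The first identity in (4) gives the following masking property.

**(M)** *After averaging over the key of the firing cell, the law of the outcome depends neither on $z_{t+1}$ nor on $s$.*

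**Features.** We use the space $L_q([k_t];F)\oplus_q\mathbb R$, where $[k_t]$ carries the uniform probability. It embeds isometrically in $\ell_q(E)$. Let $b_t=\Lambda^{T+1-t}e_T$, with $\Lambda\ge1$ a constant fixed below. Under action $1$, set
$$\varphi_t(\iota,j,l)=\iota\alpha^{-t-1}\big(e_tk_t\mathbf 1_{\{j\}}v_l,\ b_t\omega_l\big),\qquad \varphi_t(\iota,*)=\iota\alpha^{-t-1}\big(e_t\mathbf 1v_*,\ b_t\big).$$
Features vanish under action $0$, at waiting states, and at $\circ$. Define
$$\Theta_t(f)=\frac1{k_t}\sum_j\theta_{z_t(j)}(f(j)),\qquad\bar\omega_t=\frac1{k_t}\sum_j\omega_{z_t(j)},$$
$$L_t(f,y)=\frac y{b_t}\big(e_{t+1}\mathbf 1v_*,\,b_{t+1}\big)+\frac{\Theta_t(f)}{e_t}\big(e_{t+1}(v_{z_{t+1}(\cdot)}-v_*),\ b_{t+1}(\bar\omega_{t+1}-1)\big).$$

In the mean next feature of an active state, the terms involving $U$ cancel. What remains is
$$\iota\alpha\Big[\frac u{k_{t+1}}\sum_{j'}\varphi_{t+1}(+,j',z_{t+1}(j'))+(\omega_l-u)\varphi_{t+1}(+,*)\Big]=L_t\varphi_t(\iota,j,l).$$
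Births have mean feature zero by symmetry. At time $T$, the mean reward is $G(\varphi_T)$, where $G(f,y)=sc_1\Theta_T(f)$.

It remains to define action $1$ at $(\iota,*)$. Add as states the finitely many vectors obtainable from the features of these states by successive maps $L_t$, over all choices of keys. Each added state has itself as its feature under action $1$. At $(\iota,*)$ and at the added states, action $1$ leads to the image of the feature under $L_t$. At time $T$, it gives the reward $G$ of the feature. These rewards are $O(\sigma_0)$ for fixed $T$ and $p$, so they lie in $[-1,1]$ for large $n$. Now (1) and $r_T^\natural=G\circ\varphi_T$ hold everywhere.

**Well-specifiedness, ratios and value.** We have
$$\|L_t\|\le\frac{\|v_*\|+1}\Lambda+\kappa\|\Theta_t\|\,\|v_{z_{t+1}(\cdot)}-v_*\|_q+\|\Theta_t\|\frac{b_{t+1}}{e_t}|\bar\omega_{t+1}-1|.$$
As $n\to\infty$, the law of large numbers shows that the middle term converges in probability to the left side of (5). The last term tends to zero, because $b_{t+1}/e_t$ does not depend on $n$. Fix $\Lambda$ so large that the limit of this bound is below one.

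With prior probability tending to one, all $L_t$ are then contractions, $\|G\|\le1$, and all products $\bar\omega_0\cdots\bar\omega_t$ lie in $[1/2,2]$. Call such keys *typical*. They satisfy (H3).

When $l=z_t(j)$, we have $u=\omega_l$. The target process therefore visits only $\circ$ and the states $(+,j,z_t(j))$. It is uniform over the latter, with total mass $(\alpha^{t+1}/m)\prod_{t'<t}\bar\omega_{t'}$.

Births alone give each active pair with action $1$ a sampling probability of $\alpha^{t+1}/(2mk_t)$. The pair $(\circ,1)$ has probability at least $1/2$. For typical keys, we thus obtain $\eta_t\le4$ and
$$s\mathcal V=\frac{c_1e_T}m\prod_{t=0}^T\bar\omega_t\ge\frac{c_1}{2m}x_T\sigma_0. \tag{6}$$

**Sample complexity.** Draw in advance, for each trajectory, its birth time and, at every stage, a uniform cell, an action coin and a firing coin. Also draw which target observations are active, and their cells. Call these variables the *skeleton*. It is independent of the parameters.

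A trajectory is *present* at time $t$ if it is born at $t$, or if it was present at $t-1$ and both of its coins succeeded. Every active trajectory is present. The probability $M_t$ of presence satisfies $M_t=\beta_t+pd_{t-1}M_{t-1}$. Since $d_t\le\tau/2$, induction gives $M_t\le2\beta_t$.

Consider a sum $W$ of $n$ independent symmetric vectors in $F$, each of norm at most $\max_l\|v_l\|$ and nonzero with probability at most $\rho$. Then $\mathbb E\|W\|^q\le C(1+n\rho)^{q/2}$. This follows coordinatewise from Jensen's inequality for $q\le2$, and from the inequality of Rosenthal (1970) for $q>2$.

Apply this in each cell, with $\rho=2\beta_t/k_t$. For large $n$, the first feature coordinate of the active states contributes at most
$$C\,\frac{e_tk_t}{N_t}\Big(1+\frac{2N_t}{d_tk_t}\Big)^{1/2}\le C\,\frac{e_t}{R_t}\Big(1+\frac{R_t}{d_t}\Big)^{1/2}\le C\sigma_0 \tag{7}$$
to either feature complexity. The same bound applies to the initial target sample.

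The scalar coordinate and the states $(\iota,*)$ contribute $O(\sigma_0/\sqrt n)$ for fixed $T$ and $p$. The reward is nonzero with probability at most $pd_TM_T\le2p\alpha^{T+1}$, so its complexity is at most $\sqrt2\sigma_0$. Hence $\sigma\le C\sigma_0$ for large $n$, with $C$ independent of $T$.

**Few cells carry information.** Call a present trajectory whose two coins succeed a *potential firing*. Define *bad* cells recursively from the skeleton. A cell at time $t$ is bad if at least one of the following holds:

- it contains two potential firings;
- $t=0$ and it contains an active target observation;
- it is the time-$t$ cell of a potential firing from a bad cell at time $t-1$.

Let $J_t$ count the potential firings from bad cells at time $t$, and let $J_{-1}$ count the active target observations. Let $S_t$ be the number of present trajectories. Condition on the birth times, the target cells, and the skeleton before time $t$. A union bound gives
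$$\mathbb E[J_t\mid\text{past}]\le pd_tJ_{t-1}\mathbf 1_{t\ge1}+\frac{pd_tS_tJ_{t-1}}{k_t}+\frac{(pd_tS_t)^2}{k_t}.$$
The first term counts trajectories that themselves come from a bad cell. The second counts those that share a cell with such a trajectory, or with a target observation. The third counts collisions between potential firings.

The event $\Omega_t=\{S_{t'}\le3n\beta_{t'}\text{ for all }t'\le t\}$ is determined by this past, and $\mathbb P(\Omega_T)\to1$. Put $f_t=\mathbb E[J_t\mathbf 1_{\Omega_t}]/(pN_t)$ and $f_{-1}=1$. Using $d_t\le R_t$, $N_t/k_t\le R_t$ and $\mathbb EJ_{-1}=N_0/m$, we obtain
$$f_t\le\frac{4R_t}\tau f_{t-1}+9pR_t.$$
Consequently, uniformly in $n$,
$$f_T\le\prod_{t=0}^T\frac{4R_t}\tau+O_T(p).$$
Moreover,
$$\sum_{t=0}^T\log_\kappa R_t=\sum_{t=0}^T\Big[\big(t-\tfrac{2T}3\big)+\big(t-\tfrac{2T}3\big)_+\Big]=-\frac{T^2}9+O(T).$$
Thus $x_T^2f_T$ is smaller than any prescribed constant once $T$ is large and then $p$ is small.

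**Indistinguishability.** Condition on the skeleton and on the keys of the bad cells. Apart from terms that involve neither $s$ nor the remaining keys, the likelihood is a product with one factor per actual firing. We integrate out the keys of the good cells in increasing order of time.

All firings entering a good cell come from good cells. By (M), their factors no longer depend on its key once the previous stage has been integrated. That key therefore appears in at most one remaining factor, the one for the cell's own firing. Property (M) applies to this factor in turn, which continues the induction.

It follows that the data before the terminal rewards have the same conditional law under both signs. Given those data, the terminal rewards are independent, and at most $J_T$ of them have a law depending on $s$.

Each such reward contributes Kullback–Leibler divergence at most $3a^2U^2$, once $aU\le1/2$. By the Pinsker and Jensen inequalities, the total variation distance between the two mixture laws is at most
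$$\mathbb P(\Omega_T^c)+2aU\sqrt{pN_Tf_T}=o(1)+2Uc_1x_T\sqrt{f_T}.$$
Our choices of $T$, $p$ and $n$ make this at most $1/10$.

**Conclusion.** Under the prior, every estimator satisfies $s\hat{\mathcal V}\le0$ with probability at least $0.45$. For large $n$, some sign and some typical keys therefore give this event probability at least $0.4$. By (6), the error on this event is at least $c_1\kappa^{T/3}\sigma_0/(2m)$.

Finally, give action $1$ a small positive sampling probability at $(\iota,*)$. This ensures (H1), and preserves (H2), (H3) and $\mathcal V$. The family and its state spaces are finite. By continuity, we retain the probability bound $1/3$ and the bound $\sigma\le\bar\sigma:=2C\sigma_0$.

For $q=1$, take $x_t=\kappa^t$ instead, and let $R_0$ be a free small parameter. At $t=0$, the triangle inequality replaces (7) by $Ce_0/d_0\le C\sigma_0$, whatever the value of $R_0$. The inequality $d_t\le R_t$ was needed only for $t\ge1$. Choosing $R_0$ and then $p$ small again makes $x_T^2f_T$ small, and (6) now gives the factor $\kappa^T$. □

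### 4.5 Proofs of the corollaries

**Proof of Corollary 1.** If $E$ is Hilbertian, so is $\ell_2(E)$, and Theorem 1 gives statements 2 and 3. Otherwise, Proposition 1 gives $\lambda(E)\ge\kappa(E)>1$. Theorem 2 then excludes statement 2, and Theorem 3 excludes statement 3. □

**Proof of Corollary 2.** Choose a non-Hilbertian norm on $\mathbb R^3$ with $|x|\le\|x\|\le(1+\epsilon)|x|$, where $|\cdot|$ is Euclidean. Apply Theorem 3 with $q=2$.

The norm of $\ell_2(E)$ lies between a Hilbertian norm $|\cdot|$ and $(1+\epsilon)|\cdot|$. Measure the same features in the latter norm. The sample complexity increases by a factor of at most $1+\epsilon$, and the reward functional still has norm at most one. Every product $L_{t-1}\cdots L_s$ was a contraction, so its new norm is at most $1+\epsilon$. This is the required inclusion. □

## References

Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

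Duan, Y., Jia, Z., and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. In *International Conference on Machine Learning*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In *Conference on Learning Theory*.

Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Bollettino dell'Unione Matematica Italiana B*, 4:803–821.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. In *International Conference on Machine Learning*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. In *Conference on Learning Theory*.

Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16:93–97.

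Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62):1–54.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. *arXiv:2605.06474*.

Móri, T. F. (2009). Sharp inequalities between centered moments. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4).

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303.

Thele, R. L. (1974). Some results on the radial projection in Banach spaces. *Proceedings of the American Mathematical Society*, 42:483–486.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. *arXiv:2102.02981*.

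Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: Estimating treatment effects over time. *arXiv:2103.01280*.

Wang, J., Qi, Z., and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. In *International Conference on Machine Learning*.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110:910–922.
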